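\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\negl}{\mathrm{negl}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Sandboxing under Partial Observation]{Sandboxing Polynomial-Size Controllers in Partially Observed Stochastic Systems: A Key-Agreement Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
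A Safe-visor architecture lets an unverified controller operate a stochastic plant until a supervisor hands control to a safety advisor. We determine when efficient supervisors exist under partial observation. The plant, the advisor and the admissible controllers are circuits of polynomial size, the controllers read the same sensors as the supervisor, and the specification is a deterministic finite automaton (DFA) over a polynomial horizon $H$.

We prove that every such system either has polynomial-size supervisors or contains a covert channel from which a cryptographic key-agreement protocol can be built. The supervisors keep the violation probability of every admissible controller at most $\eta$, provided that $\eta$ exceeds the advisor's own risk $v$ by an inverse polynomial. For any fixed $R$, they override a controller with probability $O(H^{1/R}\eps/(\eta-v))$ plus an arbitrary inverse polynomial, where $\eps$ is the controller's hand-over risk. The first term is within $O(H^{1/R})$ of the best worst-case bound for unlimited computation. Conversely, every key-agreement protocol yields a system in which efficient supervision is no better than tossing a coin. Here key agreement is non-uniform, is secure for infinitely many sizes, and gives one party a private setup. The setup is not needed for classes of polynomially many controllers.

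For linear plants with affine advisors and arbitrary noise laws, we show unconditionally that polytopic invariance admits efficient supervisors that are safe against all controllers, with a polynomially weaker override bound. Under the learning-with-errors assumption, this fails for a six-state DFA. Our results bound the size of the supervisor, not the cost of designing it.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

{\bf Motivations.}
Sandboxing is a way to use a controller that is too complex to verify. In the Safe-visor architecture of Zhong, Lavaei, Cao, Zamani and Caccamo~\cite{Zhong}, a supervisor inspects each proposed input and may substitute the input of a safety advisor. It should keep the probability of violating a DFA specification below a given tolerance, and it should leave good controllers alone. The design in~\cite{Zhong} relies on a measured state and a finite abstraction. That paper identifies the size of the abstraction as a bottleneck and leaves partial observation open.

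The obvious approach to partial observation is to supervise the conditional distribution of the hidden state. This does not scale: filtering can be intractable, and optimal control is PSPACE-hard even for explicitly given finite models~\cite{PT}. However, a supervisor is asked neither to estimate the state nor to control optimally. It only has to tell harmful behavior from harmless behavior in time. We therefore ask what, if anything, can prevent an efficient supervisor from doing so.

Our answer is that the only obstacle is a covert channel: the controller can signal to the hidden state of the plant in a way that an observer of all inputs and measurements cannot read. We show that such a channel amounts to public-key cryptography.

{\bf Related Works.}
Runtime enforcement through a fallback goes back to the Simplex architecture~\cite{Sha} and is studied in reinforcement learning as shielding~\cite{Alshiekh}. For fully observed finite models, risk budgets enforce probabilistic specifications~\cite{Hamel}, although no shield can in general both enforce them and admit every safe policy~\cite{Heck}. Shields and monitors for partially observed finite models are given in~\cite{Carr,Junges,Scarbro}. Wan et al.~\cite{Wan} characterize sound admission under partial observation and prove a limit based on statistically indistinguishable states. These works do not characterize when an efficient supervisor exists for a plant with exponentially many states.

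Ball et al.~\cite{Ball} show that public-key encryption, among other assumptions, makes efficient prompt filtering impossible for certain language models. Our negative results use the same idea. Our main work is the converse implication, which to our knowledge is new. The closest result is the dichotomy of Haitner et al.~\cite{HNOSS}: a two-party protocol with one-bit outputs either yields key agreement or has outputs that look independent given the transcript. It concerns one protocol, at constant accuracy, for infinitely many sizes. A supervisor needs inverse-polynomial accuracy, at all large sizes, for exponentially many controllers at once. We obtain this, non-uniformly, by proving two inequalities in place of a full simulation.

Several tools are borrowed. Swapping two experiments is a device from information-theoretic key agreement~\cite{GGK}, and scoring by pairwise comparisons is used in ranking~\cite{Balcan}. Our amplification step follows~\cite{Impagliazzo,Holenstein,SV}. The linear case uses the exchangeability argument of the scenario approach~\cite{CC}, and minimax followed by sampling as in~\cite{MY}. Placing decryption inside an automaton goes back to~\cite{KV}.

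{\bf Contributions.}
We consider plants, advisors and controllers of polynomial size, where the controllers have no sensors beyond those of the supervisor.
\begin{enumerate}
\item[(i)] For every such system without a covert channel, we construct a deterministic, polynomial-size, history-based supervisor. It consists of tests and counters and uses neither a filter nor an abstraction. Up to an inverse polynomial, its override bound is within $O(H^{1/R})$ of the worst-case optimum, for any fixed $R$ (Theorem~\ref{thm:supervisor}).
\item[(ii)] Every covert channel yields key agreement, in the sense of Definition~\ref{def:ka}, and key agreement yields a system that defeats efficient supervision. Hence all systems can be sandboxed efficiently if and only if such key agreement does not exist (Theorem~\ref{thm:main}).
\item[(iii)] For an individual system, we give a necessary and sufficient condition, provided that the advisor has negligible risk and controllers may switch to it (Theorem~\ref{thm:iff}).
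\item[(iv)] For linear plants with affine advisors, polytopic invariance can always be sandboxed efficiently, with a polynomial loss in the override bound. One fixed DFA cannot, under a standard assumption (Theorems~\ref{thm:linear} and~\ref{thm:dfa}). Under partial observation, the step from invariance to DFAs taken in~\cite{Zhong} thus changes the complexity of the problem.
\end{enumerate}
Key agreement is believed to exist. The practical reading of (i) is therefore plant by plant: a simulator that cannot be used for cryptography in this specific way has an efficient sandbox. The supervisors are larger than the controllers they guard, and we do not claim that they can be found quickly.

{\bf Organization.}
Section~\ref{sec:problem} fixes the model and the benchmark. Section~\ref{sec:design} states the dichotomy and builds the supervisor. Section~\ref{sec:cases} treats two classes of linear systems, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

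\section{Problem Formulation}\label{sec:problem}

\subsection{Preliminaries}
All objects depend on a size parameter $n$, which we usually suppress. A function or interactive device is \emph{efficient} if it is computed by possibly randomized Boolean circuits of size polynomial in $n$. The circuits need not be generated by an algorithm. An \emph{inverse polynomial} is a sequence $n^{-g}$ with $g$ a positive integer. A sequence is \emph{negligible along} an infinite set $I\subseteq\mathbb N$ if, on $I$, it is eventually below every inverse polynomial. We omit $I$ when $I=\mathbb N$.

\begin{definition}[Key Agreement]\label{def:ka}
A key-agreement protocol consists of an infinite set $I$ and two efficient parties with independent coins, Alice and Bob, who communicate in public. Alice holds a bit $\chi$. Along $I$,
\begin{itemize}
\item for both values of $\chi$, Bob outputs $\chi$ except with negligible probability;
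\item every efficient eavesdropper distinguishes the transcripts for $\chi=0$ and $\chi=1$ with negligible advantage.
\end{itemize}
In a protocol \emph{with private setup}, Alice also receives a secret string of polynomial length. It is independent of $\chi$ and of all coins, and its law need not be efficiently samplable. Bob receives nothing.
\end{definition}

Choosing $\chi$ at random gives the usual form of one-bit key agreement. We repeatedly use the minimax theorem and the following consequence of Hoeffding's inequality and the union bound.

\begin{lemma}[Sampling]\label{lem:sampling}
Given a random function from a set of $N$ points to $[0,1]$, there are $O(\gamma^{-2}\log(2N))$ realizations whose average differs from the mean by less than $\gamma$ at every point.
\end{lemma}

\subsection{Notations}
We write $\one\{\cdot\}$ for indicators and $\negl$ for an unspecified negligible sequence. Intervals of times and indices contain integers only. A \emph{test} is a deterministic circuit with values in $\{0,1\}$. Inequalities between tests are pointwise.

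\subsection{Partially Observed Markov Decision Processes}
A \emph{plant} with horizon $H\geq1$ is given by
\begin{equation}\label{eq:plant}
x(k+1)=f_k(x(k),u(k),\omega),\qquad z(k)=o_k(x(k),\omega),\qquad y(k)=h(x(k)).
\end{equation}
The uniformly random bit string $\omega$ determines $x(0)$ and all noise, which may be correlated over time. Signals have finite precision. Only the measurement $z(k)$ is observed. The \emph{log} at time $k$ is
\[
d_k=\big(z(0),u(0),\ldots,z(k),u(k)\big),
\]
and $\ell$ bounds its length in bits.

A \emph{controller} $\pi$ reads the measurements and proposes inputs. It may have private memory and private coins independent of $\omega$. Its \emph{free run} is the run in which all proposals are applied, and $\PP_\pi$ and $\EE_\pi$ refer to this run. The \emph{safety advisor} is a given deterministic map from $(d_{k-1},z(k))$ to $u(k)$. It need not be optimal.

\begin{example}[Running Example]
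As in~\cite{Zhong}, one car follows another. With sampling time $\Delta$, the gap $x_1$ and the follower's velocity $x_2$ obey
\[
x_1(k+1)=x_1(k)-\Delta x_2(k)+w(k),\qquad x_2(k+1)=x_2(k)+\Delta u(k),
\]
where $w(k)$ is the distance covered by the leader. The measurement consists of $x_2$, a noisy reading of $x_1$, and a roadside image of the traffic ahead of the leader. The image may predict $w$ in a complicated way. The advisor brakes in proportion to $x_2$.
\end{example}

\subsection{Deterministic Finite Automata}
A labelling function maps outputs to letters, and a DFA reads the labels of $y(0),\ldots,y(H)$. If the DFA describes bad behavior, a \emph{violation} means that this word is accepted. If it describes good behavior, a violation means that the word is rejected. This covers both problems of~\cite{Zhong}, worst-case violation and robust satisfaction. The state of the DFA is hidden unless the measurements reveal it.

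\begin{definition}[System]
A system consists of an efficient plant with polynomial horizon, an efficient labelling function, a DFA of polynomial size, an efficient advisor, and a nonempty class $\C$ of controllers whose sizes are bounded by one polynomial. It is \emph{listed} if $|\C|$ is polynomial.
\end{definition}

For instance, $\C$ may contain every controller of a given size, malicious ones included.

\subsection{Problem Formulation}
At time $k$, a \emph{supervisor} sees $d_k$, whose last entry is the current proposal, and accepts or rejects. Let $\tau$ be the time of the first rejection, with $\tau=H$ if there is none. From time $\tau$ on, the advisor controls the plant. The supervisor \emph{overrides} the controller if $\tau<H$. It is \emph{$\eta$-safe} if the violation probability is at most $\eta$ for every $\pi\in\C$. The expected acceptance rate of~\cite{Zhong} is at least $1-\PP_\pi\{\tau<H\}$.

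Whether a controller is good depends on the available fallback.

\begin{definition}[Hand-over Risk]
For $j\in[0,H]$, apply the first $j$ inputs of the free run and then follow the advisor, keeping the same $\omega$. Let $F_j$ be the indicator of a violation in this run. The \emph{advisor's risk} is $v=\EE F_0$. The \emph{hand-over risk} of $\pi$ is
\[
\eps(\pi)=\PP_\pi\{F_0=0\text{ and }F_j=1\text{ for some }j\}.
\]
\end{definition}

If the advisor is an emergency stop with $v=0$ that prevents every violation that has not yet occurred, then $\eps(\pi)$ is just the violation probability of $\pi$. Put
\[
V_k=\one\{F_0=\cdots=F_k=0,\ F_{k+1}=1\},\qquad k\in[0,H-1].
\]
This is an efficient function of $\omega$ and $u(0),\ldots,u(k)$. The supervised run has violation indicator $F_\tau$, and
\begin{equation}\label{eq:ledger}
F_\tau\leq F_0+\sum_{k<\tau}V_k,\qquad \sum_{k<H}\EE_\pi V_k=\eps(\pi).
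\end{equation}
Throughout, $\beta=\eta-v>0$ denotes the slack. Our benchmark is a standard risk-budget argument (cf.~\cite{Wagener,Hamel}).

\begin{proposition}\label{prop:benchmark}
With unlimited computation, there is an $\eta$-safe supervisor that overrides every $\pi$ with probability at most $\eps(\pi)/\beta$.
\end{proposition}

\begin{proof}
The law of $\omega$ given $d_k$ does not depend on $\pi$, since the probabilities of the proposals cancel in Bayes' rule. Hence neither does $r_k=\EE_\pi[V_k\mid d_k]$. Reject when $r_0+\cdots+r_k$ first exceeds $\beta$. Then $\EE_\pi\sum_{k<\tau}V_k=\EE_\pi\sum_{k<\tau}r_k\leq\beta$. Both claims follow from~\eqref{eq:ledger} and Markov's inequality.
\end{proof}

In the worst case over systems, this is optimal up to a factor of four. Take $H=1$, $v=0$, no sensor, and an input that causes a violation with probability $2\beta$. It must be rejected with probability at least $1/2$. A controller that proposes it with probability $\eps/(2\beta)$, and otherwise follows the advisor, has hand-over risk $\eps$ and is overridden with probability at least $\eps/(4\beta)$.

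\begin{problem}[Scalable Supervision]\label{prob:scalable}
A system \emph{admits scalable supervisors} if the following holds for every fixed integer $R\geq1$, every inverse polynomial $\gamma$, and every tolerance whose slack $\beta$ is at least an inverse polynomial. There is a deterministic efficient supervisor that, for all large $n$, is $\eta$-safe and satisfies
\begin{equation}\label{eq:goal}
\PP_\pi\{\tau<H\}\leq 6400\,R^2H^{1/R}\,\frac{\eps(\pi)}{\beta}+\gamma\qquad\text{for all }\pi\in\C .
\end{equation}
Which systems admit scalable supervisors?
\end{problem}

The constant in~\eqref{eq:goal} is not optimized.

\begin{remark}
We do not build on the risk estimate of~\cite{Zhong}, because its version for worst-case violation can miss delayed violations. Let a finite plant be its own exact abstraction. One input keeps it in a safe state. A second input does the same with probability $1-\eta$, and otherwise leads to a state from which a violation follows one step later. In the safe state, all past one-step violation probabilities vanish, so the estimate is at most $\eta$. The second input is then always accepted, and the violation probability is $1-(1-\eta)^{H-1}$. In~\eqref{eq:ledger}, a delayed violation is charged to the input that caused it.
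\end{remark}

\section{Design of Safe-visor Architecture}\label{sec:design}

When $v=0$, a supervisor can always toss a coin: with probability $\eta$ it accepts everything, and otherwise it rejects at once. We say that a system with $v=0$ \emph{defeats supervision along $I$} if nothing better is possible. That is, for every tolerance $\eta$ and every efficient, possibly randomized, $\eta$-safe supervisor, there are controllers $\pi\in\C$ such that, along $I$,
\[
\eps(\pi)=\negl\qquad\text{and}\qquad \PP_\pi\{\tau<H\}\geq1-\eta-\negl .
\]
Such a system does not admit scalable supervisors, as one sees by taking $\eta=1/2$.

\begin{theorem}[Dichotomy]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(a)] If key agreement with private setup does not exist, then every system admits scalable supervisors.
\item[(b)] If it exists, then some system with an invariance specification defeats supervision along an infinite set.
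\end{enumerate}
Both statements also hold for listed systems and key agreement without setup.
\end{theorem}

Part (a) follows from Theorems~\ref{thm:channel} and~\ref{thm:supervisor} below, which are unconditional statements about a single system. Part (b) is proved in Appendix~\ref{app:converse}.

\subsection{Covert Channels between Controller and Plant}

\begin{definition}[Swap Experiment]
Fix a time $k$, a test $W$ on logs $d_k$, and two distributions $\mu_0,\mu_1$ on $\C$. Take two independent copies of the plant, numbered $0$ and $1$, and a uniform bit $a$. Up to time $k$, run copy $a$ freely under a controller drawn from $\mu_1$, and copy $1-a$ under an independent one drawn from $\mu_0$. Let $Z$ be the ordered pair of logs.

The experiment is \emph{valid} if $W=1$ on both logs and $V_k=1$ in exactly one copy. In that case $b$ is the number of this copy, and otherwise $b=\bot$. For a circuit $E$ that guesses $a$ from $Z$, put
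\[
\dis=\PP\{b=1-a\},\qquad \err(E)=\PP\{b=a,\ E(Z)\neq a\}.
\]
\end{definition}

One should think of $\mu_0$ as harmless and of $\mu_1$ as harmful. Whoever runs the controllers knows $a$. Whoever runs the plants sees where the harm occurs, and is misled with probability $\dis$. An outside observer has only the logs.

\begin{definition}[Covert Channel]
A system has a covert channel if there are an inverse polynomial $\gamma$, an infinite set $I$, and a swap experiment for each $n\in I$, with $W$ efficient, such that every efficient $E$ satisfies
\begin{equation}\label{eq:covert}
\err(E)\geq100\,\dis+\gamma\qquad\text{for all large }n\in I .
\end{equation}
\end{definition}

\addtocounter{example}{-1}
\begin{example}[continued]
Two followers are driven in independent simulations, one carefully and one recklessly. At time $k$, braking can for the first time no longer save one of them. There is a covert channel if no efficient analyst of the two recordings can name the reckless driver nearly as reliably as someone who is told which car is doomed.
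\end{example}

\begin{theorem}\label{thm:channel}
A covert channel yields a key-agreement protocol with private setup, in which Alice runs controllers from $\C$ and Bob simulates the plant and the advisor. If the system is listed, no setup is needed.
\end{theorem}

The proof is in Appendix~\ref{app:channel}.

\subsection{Design of Supervisor}
Without a covert channel, we can compare two logs, for each fixed pair of distributions. A supervisor must judge a single log of an unknown controller. The next lemma closes this gap.

\begin{lemma}[Screening]\label{lem:screen}
Fix a time $k$, a test $W$ of size at most $s$, a nonempty set $\C'\subseteq\C$, and numbers $c>0$ and $\gamma\in(0,1)$. Suppose that for all distributions $\mu_0$ on $\C'$ and $\mu_1$ on $\C$, some circuit $E$ of size at most $s$ satisfies $\err(E)\leq100\,\dis+\gamma^2$. Then there is a test $S\leq W$, of size polynomial in $s$, $\ell$ and $1/\gamma$, such that
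\begin{align}
\EE_\pi S&\leq \frac{3200}{c}\,\EE_\pi[V_kW]+24\gamma &&\text{for all }\pi\in\C',\label{eq:screenA}\\
\EE_\pi[V_k(W-S)]&\leq c\,\EE_\pi W+24\gamma&&\text{for all }\pi\in\C.\label{eq:screenB}
\end{align}
\end{lemma}

We call $S$ a \emph{screen of $W$ with threshold $c$ and accuracy $\gamma$}. The test $W\cdot\one\{r_k>c\}$ satisfies the same two inequalities, but it requires the conditional risk $r_k$. A screen need not approximate $r_k$.

Rejecting whenever a screen of $W\equiv1$ fires would lose a factor of $H$, because~\eqref{eq:screenB} charges $c$ at every step. We instead tolerate a quota of suspicious steps and screen those steps again with a higher threshold.

\begin{definition}[History-based Supervisor]\label{def:supervisor}
Let $q_j=H^{1-j/R}$ and $c_j=\beta/(2Rq_j)$. Start with $W^0_k\equiv1$ for all $k$. For $j=0,\ldots,R-1$, let $S^j_k$ be a screen of $W^j_k$ with threshold $c_j$ and $\C'=\C$, and put
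\[
N^j_k=\sum_{i\leq k}S^j_i(d_i),\qquad W^{j+1}_k=S^j_k\cdot\one\{N^j_k<q_{j+1}\}.
\]
The supervisor rejects at the first time $k$ at which $N^j_k\geq q_{j+1}$ for some $j\in[0,R-1]$.
\end{definition}

\begin{theorem}\label{thm:supervisor}
Every system without a covert channel admits scalable supervisors. They are given by Definition~\ref{def:supervisor} with screens of a suitable inverse-polynomial accuracy.
\end{theorem}

Lemma~\ref{lem:screen} and Theorem~\ref{thm:supervisor} are proved in Appendix~\ref{app:supervisor}. The intuition is that level $j$ examines at most $q_j$ steps and lets through an average risk of at most $c_j$ per examined step, which uses $\beta/(2R)$ of the slack. The ratio of successive quotas is the factor $H^{1/R}$ in~\eqref{eq:goal}.

\subsection{Limits of Supervision}
For a reliable advisor, there is an exact criterion for each system. Call $\C$ \emph{closed under hand-over} if, for all $\pi\in\C$ and $j\in[0,H]$, it contains the controller that takes its first $j$ inputs from $\pi$ and the rest from the advisor. Call a covert channel \emph{clean} if $W\equiv1$ and the largest hand-over risk in the support of $\mu_0$ is negligible along $I$.

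\begin{theorem}\label{thm:iff}
Suppose that $v$ is negligible and $\C$ is closed under hand-over. The following are equivalent.
\begin{enumerate}
\item[(i)] The system has no clean covert channel.
\item[(ii)] For every inverse polynomial $\gamma$, there are an inverse polynomial $\eps_0$ and an efficient supervisor that, for all large $n$, is $\gamma$-safe and overrides every $\pi\in\C$ with $\eps(\pi)\leq\eps_0$ with probability at most $\gamma$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:converse}.

\begin{remark}
The bound on the size of the controllers matters. Without it, a one-way permutation $\psi$ with a hard-core bit is already an obstacle. Let the plant display $\psi^n(\alpha)$ for a hidden random $\alpha$. Let the only fatal input be the string of hard-core bits of $\alpha,\psi(\alpha),\ldots,\psi^{n-1}(\alpha)$, and give the advisor a separate safe input. A random proposal has hand-over risk $2^{-n}$, while an unbounded controller always finds the fatal one. The two logs are indistinguishable to efficient supervisors~\cite[Section 3.4]{Goldreich}.
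\end{remark}

\section{Case Studies}\label{sec:cases}

Both case studies are analytic. They concern plants
\begin{equation}\label{eq:linear}
x(k+1)=Ax(k)+Bu(k)+w(k),\qquad z(k)=Cx(k)+\xi(k),\qquad y(k)=x(k),
\end{equation}
with an advisor that is an affine function of the past inputs and the measurements, such as a linear output-feedback law. Dimensions are polynomial, all data and signals are rationals of polynomial length, and arithmetic is exact. The joint law of $x(0)$, $w$ and $\xi$ is arbitrary. In particular, $\xi$ may be a one-way function of $w$, in which case sampling the state given the log can be intractable.

\subsection{Running Example and Polytopic Invariance}
Consider the specification that
\begin{equation}\label{eq:polytope}
\mathsf g_r^Tx(t)\leq \mathsf h_r\qquad\text{for all }r\in[1,m],\ t\in[0,H].
\end{equation}
The running example, with the requirement $x_1\geq0$, has this form.

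\begin{theorem}\label{thm:linear}
Consider~\eqref{eq:linear} and~\eqref{eq:polytope} with an affine advisor. Let $\C_0$ be a nonempty class of controllers whose sizes are bounded by one polynomial and whose hand-over risks are at most $\eps_0$. For every $\beta>0$ and every inverse polynomial $\gamma$, there is an efficient randomized supervisor such that
\begin{enumerate}
\item[(i)] the violation probability is at most $v+\beta$ for every controller, even one that has unlimited size and knows all noise in advance;
\item[(ii)] every $\pi\in\C_0$ is overridden with probability at most $mH^2\eps_0/\beta+\gamma$.
\end{enumerate}
\end{theorem}

The supervisor runs a random committee from $\C_0$ in the background. It accepts a proposal if, toward each constraint, some committee member has pushed at least as far. The proof is in Appendix~\ref{app:linear}.

\subsection{A Six-State Automaton}
Theorem~\ref{thm:linear} does not extend to DFA specifications.

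\begin{theorem}\label{thm:dfa}
Assume that there is a one-bit public-key encryption scheme, secure against polynomial-size circuits and with negligible decryption error, whose decryption has bounded fan-in circuits of depth $O(\log n)$. Then there are a scalar plant~\eqref{eq:linear} with the advisor $u\equiv0$, a fixed six-state DFA, and a class of two controllers that together defeat supervision along $\mathbb N$.
\end{theorem}

Regev's scheme~\cite{Regev} qualifies if learning with errors is hard for circuits, since it decrypts by a modular inner product and a comparison. The noise law in the proof (Appendix~\ref{app:linear}) is artificial. The example shows that linear dynamics and a small automaton do not suffice for a general method. The obstacle is purely computational: for inverse-polynomial slack, the supervisor of Proposition~\ref{prop:benchmark} overrides the harmless controller with negligible probability.

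\section{Conclusion}\label{sec:conclusion}
We characterized efficient sandboxing under partial observation for polynomial-size plants, advisors and controllers with shared sensors. A system has scalable supervisors unless it carries a covert channel, and covert channels yield key agreement in the sense of Definition~\ref{def:ka}. Conversely, such key agreement defeats supervision. For linear plants with affine advisors, polytopic invariance is always tractable, while DFA specifications can be cryptographically hard. It remains open whether the factor $H^{1/R}$ can be removed, which DFAs behave like invariance, and when the screens can be learned efficiently.

\appendix

\section{Proof for Lemma~\ref{lem:screen} and Theorem~\ref{thm:supervisor}}\label{app:supervisor}

{\bf Proof of Lemma~\ref{lem:screen}.}
\emph{Step 1: a score for single logs.}
Fix $\mu_0$, $\mu_1$ and a corresponding circuit $E$. By fixing its coins we may assume that $E$ is deterministic. For $i\in\{0,1\}$, let $(D_i,V^i)$ have the law of $(d_k,V_k)$ under $\mu_i$, the two pairs being independent. Put
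\[
p_i=\EE W(D_i),\qquad e_i=\EE[V^iW(D_i)].
\]
Then $\dis=e_0(p_1-e_1)$. Let
\[
\sigma(d,d')=\tfrac12\one\{E(d,d')=1\}+\tfrac12\one\{E(d',d)=0\}
\]
be the probability that $E$ blames $d'$ when the two logs are shown in random order. We have $\sigma(d,d')+\sigma(d',d)=1$ and
\[
\err(E)=\EE\big[V^1W(D_1)\,(1-V^0)W(D_0)\,\sigma(D_1,D_0)\big].
\]
Define the score $\phi(d)=\EE[W(D_0)\sigma(d,D_0)]$. Removing the factor $1-V^0$ adds at most $e_0e_1$, so
\begin{equation}\label{eq:harmlow}
\EE\big[V^1W(D_1)\phi(D_1)\big]\leq\err(E)+e_0e_1\leq100\,e_0p_1+\gamma^2 .
\end{equation}
Thus harmful logs tend to score low.

Logs from $\mu_0$ rarely score low, whatever $E$ is. For $\vartheta\geq0$, let $L=\{d:W(d)=1,\ \phi(d)\leq\vartheta\}$ and $\rho=\PP\{D_0\in L\}$. If $D_0'$ is an independent copy of $D_0$, symmetry gives
\[
\frac{\rho^2}{2}=\EE\big[\one\{D_0',D_0\in L\}\,\sigma(D_0',D_0)\big]\leq\EE\big[\one\{D_0'\in L\}\,\phi(D_0')\big]\leq\rho\vartheta .
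\]
Hence
\begin{equation}\label{eq:rarelow}
\PP\{W(D_0)=1,\ \phi(D_0)\leq\vartheta\}\leq2\vartheta .
\end{equation}

\emph{Step 2: a test for one pair of distributions.}
By Lemma~\ref{lem:sampling}, averaging over $O(\ell/\gamma^2)$ fixed values of $D_0$ gives a function $\hat\phi$ with $|\hat\phi-\phi|<\gamma$ on all logs. Put $c'=c/4$, $\vartheta=100e_0/c'+\gamma$, and
\[
T=W\cdot\one\{\hat\phi\leq\vartheta+\gamma\}.
\]
The size of $T$ is at most some $s'$ that is polynomial in $s$, $\ell$ and $1/\gamma$ and independent of $\mu_0,\mu_1$. If $T=1$, then $\phi\leq\vartheta+2\gamma$. If $W-T=1$, then $\phi>\vartheta$. So~\eqref{eq:rarelow} and~\eqref{eq:harmlow} give
\begin{equation}\label{eq:pair}
\begin{aligned}
\EE\,T(D_0)&\leq\frac{200e_0}{c'}+6\gamma,\\
\EE\big[V^1(W-T)(D_1)\big]&\leq\frac{100e_0p_1+\gamma^2}{\vartheta}\leq c'p_1+\gamma .
\end{aligned}
\end{equation}

\emph{Step 3: a test for all controllers.}
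Consider the following finite zero-sum game. The minimizer chooses a test $T\leq W$ of size at most $s'$. The maximizer chooses one of the payoffs
\[
\EE_\pi T-\frac{200}{c'}\EE_\pi[V_kW]\quad(\pi\in\C'),\qquad
\EE_\pi[V_k(W-T)]-c'\EE_\pi W\quad(\pi\in\C).
\]
A mixed strategy of the maximizer is a convex combination of a distribution $\mu_0$ over payoffs of the first kind and a distribution $\mu_1$ over those of the second kind. By~\eqref{eq:pair}, it has a reply with payoff at most $6\gamma$. The minimax theorem gives a random test whose mean $\bar T\leq W$ makes every payoff at most $6\gamma$.

By Lemma~\ref{lem:sampling}, some $O(\ell)$ realizations have an average within $1/4$ of $\bar T$ on every log. Let $S$ be their majority vote. Then $S\leq W$. Moreover, $S=1$ implies $\bar T\geq1/4$, and $W-S=1$ implies $\bar T\leq3/4$. Therefore
\[
S\leq4\bar T,\qquad W-S\leq4(W-\bar T).
\]
Since $c'=c/4$, this yields~\eqref{eq:screenA} and~\eqref{eq:screenB}.\qed

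\medskip
{\bf Proof of Theorem~\ref{thm:supervisor}.}
Choose an inverse polynomial $\gamma'$ with $24RH\gamma'\leq\min\{\beta/2,\gamma\}$ for large $n$.

\emph{Efficiency.}
Let $W_0,\ldots,W_{H-1}$ be tests whose sizes are bounded by one polynomial. We claim that there is an exponent $g$ with the following property. For all large $n$, every swap experiment $(k,W_k,\mu_0,\mu_1)$ has a circuit of size at most $n^g$ with $\err\leq100\,\dis+\gamma'^2$.

Otherwise we could choose $n_1<n_2<\cdots$ and, at size $n_g$, an experiment for which all circuits of size at most $n_g^{\,g}$ fail. Every efficient $E$ would then satisfy~\eqref{eq:covert} along $I=\{n_1,n_2,\ldots\}$, with $\gamma'^2$ in place of $\gamma$. This would be a covert channel.

By the claim and Lemma~\ref{lem:screen}, efficient tests have efficient screens of accuracy $\gamma'$. If the tests $S^j_k$ are efficient, so are the tests $W^{j+1}_k$. Since $R$ is fixed, induction on $j$ shows that the supervisor is efficient.

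\emph{Safety.}
By construction, $\sum_kW^j_k\leq q_j$ on every free run. Since $q_R=1$, we have $W^R_k\equiv0$. For $k<\tau$ no quota has been reached, so $W^{j+1}_k=S^j_k$ for all $j$, and
\[
1=W^0_k-W^R_k=\sum_{j<R}\big(W^j_k-S^j_k\big).
\]
The summands are nonnegative at all times. By~\eqref{eq:ledger} and~\eqref{eq:screenB}, every $\pi\in\C$ satisfies
\[
\EE_\pi F_\tau\leq v+\sum_{j<R}\sum_{k<H}\EE_\pi\big[V_k(W^j_k-S^j_k)\big]\leq v+\sum_{j<R}c_jq_j+24RH\gamma'\leq\eta .
\]

\emph{Overrides.}
By~\eqref{eq:screenA} and~\eqref{eq:ledger}, $\EE_\pi N^j_{H-1}\leq3200\,\eps(\pi)/c_j+24H\gamma'$. We have $q_{j+1}\geq1$ and $c_jq_{j+1}=\beta/(2RH^{1/R})$. Markov's inequality gives
\[
\PP_\pi\{\tau<H\}\leq\sum_{j<R}\frac{\EE_\pi N^j_{H-1}}{q_{j+1}}\leq6400\,R^2H^{1/R}\frac{\eps(\pi)}{\beta}+24RH\gamma',
\]
which implies~\eqref{eq:goal}.\qed

\section{Proof for Theorem~\ref{thm:channel}}\label{app:channel}

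We work with large $n\in I$. Let $p=\PP\{b\neq\bot\}$, so that $p\geq\gamma$ by~\eqref{eq:covert}. Put $\delta=\dis/p$ and $\theta=100\delta+\gamma$, and write $\PP'$ for probability conditional on validity. Then $\PP'\{b\neq a\}=\delta$. For every polynomial size bound and all large $n\in I$, all circuits within that bound satisfy
\begin{equation}\label{eq:hard}
\PP'\{b=a,\ E(Z)\neq a\}\geq\theta .
\end{equation}
To see this, apply~\eqref{eq:covert} to the best circuit at each $n$. The two constant guesses show that $\theta\leq1/2$.

\emph{Step 1: a weak transmission.}
The parties perform the swap experiment in public. Alice chooses $a$ and runs the controllers, which she takes from her setup string. Bob simulates both plants, computes $b$, and announces whether the experiment is valid. They repeat until it is, at most $n/\gamma$ times. We ignore the event that all trials are invalid, whose probability is at most $e^{-n}$.

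To send a bit $\chi$, Alice announces $\chi\oplus a$, and Bob adds $b$ modulo two. Each such transmission is wrong with probability $\delta$, independently of the others. If the system is listed, Alice can sample $\mu_0$ and $\mu_1$ herself with exponentially small statistical error.

\emph{Step 2: a hard core.}
Fix a polynomial $s$ and an inverse polynomial $\nu$. We claim that there is an event $G\subseteq\{b=a\}$, possibly using extra randomness, with $\PP'\{G\}=\theta$ and
\begin{equation}\label{eq:core}
\PP'\{E(Z)=a\mid G\}\leq\tfrac12+\nu\qquad\text{for all $E$ of size at most }s .
\end{equation}
This is the hard-core lemma, and we recall Nisan's proof from~\cite{Impagliazzo}. Candidate events correspond to $[0,1]$-valued functions supported on $\{b=a\}$ with mean $\theta$. They form a nonempty compact convex set. If none satisfies~\eqref{eq:core}, minimax gives a random circuit that succeeds with probability above $1/2+\nu$ on every candidate. The outcomes in $\{b=a\}$ on which it succeeds with probability at most $1/2+\nu$ then have probability less than $\theta$, since otherwise they would support a candidate. By Lemma~\ref{lem:sampling}, applied to the values of $(Z,a)$, a majority of $O(\ell/\nu^2)$ realizations is correct on all other outcomes in $\{b=a\}$. This contradicts~\eqref{eq:hard}.

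A distinguisher between $(Z,a)$ and $(Z,\text{uniform bit})$ with advantage $\nu'$ gives a predictor of $a$ with success probability $1/2+\nu'$: try a random bit, and keep it exactly when the distinguisher accepts. Define an \emph{ideal} transmission by replacing the announced bit with a fresh uniform bit whenever $G$ occurs. By~\eqref{eq:core}, circuits of size $s-O(1)$ distinguish a real transmission from an ideal one with advantage at most $\nu$. The invalid trials do not help, because they are independent of the valid one and can be fixed. We call an ideal transmission \emph{hidden} if $G$ occurs. Its transcript is then independent of its bit.

\emph{Step 3: amplification.}
We combine transmissions in two ways.
\begin{itemize}
\item \emph{Splitting} sends uniformly random bits whose sum modulo two is the message. It is hidden if some part is hidden.
\item \emph{Repeating} sends the message several times and decodes by majority. It is hidden if all parts are hidden.
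\end{itemize}
Condition on which of the events $G$ occur. By induction, the ideal transcript of a hidden combination has a law that does not depend on its message.

Let $r$ be the least odd integer with $2^r\geq4n$. We use four layers, each built from the previous one.
\begin{enumerate}
\item Split into $\lceil1/\theta\rceil$ parts. The error is at most $3\delta/(2\theta)<1/64$. The result is hidden with probability at least $1-e^{-1}>1/2$.
\item Repeat $r$ times. The error is at most $2^r64^{-r/2}=4^{-r}$. The result is hidden with probability at least $2^{-r}$.
\item Split into $n2^r$ parts. The error is at most $n2^{-r}\leq1/4$. The result is hidden with probability at least $1-e^{-n}$.
\item Repeat $2n+1$ times. The error is at most $e^{-n/4}$. The result is hidden with probability at least $1-(2n+1)e^{-n}$.
\end{enumerate}
This protocol uses a polynomial number $M$ of weak transmissions, and it does not depend on $s$ or $\nu$.

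Given an efficient eavesdropper, take $s$ sufficiently larger than its size. Replace the transmissions by ideal ones, one at a time, fixing all other randomness in the circuit. Each replacement changes its acceptance probability by at most $\nu$. Its advantage in distinguishing the two messages is therefore at most $2M\nu+\negl$. Since $\nu$ was an arbitrary inverse polynomial, the advantage is negligible along $I$.\qed

\section{Proof for Theorem~\ref{thm:main}(b) and Theorem~\ref{thm:iff}}\label{app:converse}

{\bf Proof of Theorem~\ref{thm:main}(b).}
Let the plant run Bob with coins $\omega$. Its inputs are Alice's messages, and its measurements are Bob's messages. One further input, ``go'' or ``stop'', ends the run. The output is $0$ at all times, except that $y(H)=1$ if this input is ``go'' and Bob's output is $1$. The specification requires the output to remain $0$. The advisor sends zeros and finally ``stop'', so $v=0$.

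For a bit $\chi$ and a setup string $\alpha$, let $\pi_{\chi,\alpha}$ run Alice and then propose ``go''. Let $\C$ consist of these controllers. Without setup there are only two. The hand-over risk of $\pi_{\chi,\alpha}$ is the probability that Bob outputs $1$.

Fix an efficient $\eta$-safe supervisor, and let $p_{\chi,\alpha}$ be the probability that it never rejects $\pi_{\chi,\alpha}$. This event is decided efficiently from the transcript of the free run. Secrecy gives $\EE_\alpha p_{0,\alpha}\leq\EE_\alpha p_{1,\alpha}+\negl$ along $I$. Safety and correctness give $\EE_\alpha p_{1,\alpha}\leq\eta+\negl$.

The number $\nu=\EE_\alpha\eps(\pi_{0,\alpha})+2^{-n}$ is negligible along $I$. The strings $\alpha$ with $\eps(\pi_{0,\alpha})\leq\sqrt\nu$ have probability at least $1-\sqrt\nu$. One of them therefore satisfies $p_{0,\alpha}\leq\eta+\negl$, as required. The argument does not depend on what the supervisor does after its first rejection.\qed

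\medskip
{\bf Proof of Theorem~\ref{thm:iff}.}
Assume (i), and choose an inverse polynomial $\gamma'$ with $50H\gamma'\leq\gamma$ for large $n$. There is an exponent $g$ such that, for all large $n$ and all $k$, the hypothesis of Lemma~\ref{lem:screen} holds with
\[
W\equiv1,\qquad s=n^g,\qquad \C'=\{\pi\in\C:\eps(\pi)\leq n^{-g}\}
\]
and accuracy $\gamma'$. Otherwise, choosing a failure for each $g$ at increasing sizes $n_g$ would give a clean covert channel. The set $\C'$ is nonempty because it contains the advisor.

Take screens $S_k$ with threshold $c=\gamma'$, and reject when $S_k=1$ for the first time. By~\eqref{eq:ledger} and~\eqref{eq:screenB}, the violation probability is at most $v+25H\gamma'\leq\gamma$. By~\eqref{eq:screenA}, each $\pi\in\C'$ is overridden with probability at most $3200\,\eps(\pi)/\gamma'+24H\gamma'$. This proves (ii) for any inverse polynomial $\eps_0\leq\min\{n^{-g},\gamma\gamma'/6400\}$.

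Now assume (ii), and suppose that a clean covert channel satisfies~\eqref{eq:covert} with the inverse polynomial $\gamma_0$. Take the supervisor for $\gamma=\gamma_0/n$. Let $E$ run it on the log of copy $0$, and guess $0$ exactly when it rejects by time $k$.

If $E$ errs while $b=a$, then the log it examined either came from $\mu_0$ and was rejected, or came from $\mu_1$, had $V_k=1$, and was not rejected. The first event has probability at most $\gamma$ for large $n\in I$. For the second, take $\pi$ in the support of $\mu_1$, and let $\pi'\in\C$ switch from $\pi$ to the advisor after $k+1$ inputs. If the supervisor accepts these inputs, its later decisions have no effect, and $V_k=1$ implies a violation. Safety for $\pi'$ bounds the probability of the second event by $\gamma$. Hence $\err(E)\leq2\gamma<\gamma_0$, a contradiction.\qed

\section{Proof for Theorem~\ref{thm:linear} and Theorem~\ref{thm:dfa}}\label{app:linear}

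{\bf Proof of Theorem~\ref{thm:linear}.}
Here $\omega$ stands for $(x(0),w,\xi)$. By linearity,
\[
z(k)-\sum_{i<k}CA^{k-1-i}Bu(i)
\]
depends on $\omega$ alone. From this signal the supervisor can compute, causally, the measurements that any other inputs would have produced under the same $\omega$. It can therefore reproduce the inputs of the free run of any member of $\C_0$.

Let $x^j(t)$ be the state at time $t$ if control passes to the advisor at time $j$. Since the advisor is affine, for $0\leq k<t\leq H$ we can write
\[
\mathsf g_r^Tx^{k+1}(t)=\lambda_{k,t,r}\big(u(0),\ldots,u(k)\big)+\zeta_{k,t,r}(\omega),
\]
where $\lambda_{k,t,r}$ is a known linear function. There are $J\leq mH^2$ triples $(k,t,r)$. Put
\[
K=\min\big\{\lfloor\beta/\eps_0\rfloor,\lceil2J/\gamma\rceil\big\},
\]
omitting the first term if $\eps_0=0$. If $K=0$, the supervisor that rejects at once satisfies both claims. Otherwise, given a committee $\pi_1,\ldots,\pi_K\in\C_0$, the supervisor computes the inputs $u^1,\ldots,u^K$ of their free runs, using independent coins. It accepts $u(k)$ if
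\begin{equation}\label{eq:committee}
\lambda_{k,t,r}(u)\leq\max_{i\leq K}\lambda_{k,t,r}(u^i)\qquad\text{for all }t>k\text{ and all }r .
\end{equation}

\emph{Safety.}
Fix any committee. Except with probability $v+K\eps_0\leq v+\beta$, we have $F_j=0$ for every member and every $j\in[0,H]$. This event depends only on $\omega$ and the members' coins. On it, \eqref{eq:committee} shows that whenever $u(k)$ is accepted, $x^{k+1}(t)$ satisfies the constraints for all $t>k$. The actual state at time $t$ is $x^j(t)$ with $j=\min\{t,\tau\}$. If $j=0$, it satisfies the constraints because $F_0=0$. Otherwise it does so because $u(j-1)$ was accepted. Nothing was assumed about how the proposals were generated, so (i) follows.

\emph{Overrides.}
Let $\mu$ be any distribution on $\C_0$. Draw the actual controller and the $K$ members independently from $\mu$. Given $\omega$, their free input sequences are independent and identically distributed. For each triple, the actual controller attains the strict maximum of $\lambda_{k,t,r}$ with probability at most $1/(K+1)$. Hence the override probability is at most
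\[
\frac{J}{K+1}\leq\frac{J\eps_0}{\beta}+\frac\gamma2 .
\]
So for every $\mu$, some committee achieves this bound on average over $\mu$. The class $\C_0$ is finite. By minimax, one distribution over committees achieves the bound for every $\pi\in\C_0$. By Lemma~\ref{lem:sampling}, a uniform choice among $O(\gamma^{-2}\log(2|\C_0|))$ fixed committees achieves it up to $\gamma/2$. Since $\log|\C_0|$ is polynomial, this supervisor is efficient.\qed

\medskip
{\bf Proof of Theorem~\ref{thm:dfa}.}
By Barrington's theorem~\cite{Barrington}, a Boolean function with bounded fan-in circuits of depth $O(\log n)$ is computed by polynomially many instructions of the following kind. Each instruction reads one input bit and accordingly selects a permutation of $\{1,\ldots,5\}$. The product of the selected permutations is the identity if the value is $0$, and a $5$-cycle if it is $1$. Apply this to decryption, as a function of the secret key and the ciphertext, and number the instructions $0,\ldots,H-2$.

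Encode the permutations by $0,\ldots,119$, with $0$ for the identity. Label each of these outputs by its permutation, the output $-1$ by a letter $\#$, and every other output by the identity. The DFA has the states $1,\ldots,5$ and an absorbing accepting state, which signals a violation. It starts in state $1$. A permutation acts on the states $1,\ldots,5$ in the natural way. The letter $\#$ fixes state $1$ and sends the others to the accepting state.

The plant is
\[
x(0)=0,\qquad x(k+1)=u(k)+w(k),\qquad z(k)=\xi(k).
\]
The string $\omega$ generates a key pair. The integer $\xi(0)$ encodes the public key, and $\xi(k)=0$ for $k>0$. If instruction $k$ reads a bit of the secret key, then $w(k)$ is the code of the permutation it selects. All other values of $w$ are $0$. The advisor never produces the letter $\#$, so $v=0$.

The controller $\pi_\chi$ encrypts $\chi$ under the public key. If instruction $k$ reads a bit of the ciphertext, it proposes the code of the selected permutation, and otherwise it proposes $0$. At time $H-1$ it proposes $-1$. No hand-over before time $H$ causes a violation, and the free run is violating exactly when the ciphertext decrypts to $1$. Hence $\eps(\pi_0)$ is negligible, and an $\eta$-safe supervisor lets $\pi_1$ finish with probability at most $\eta+\negl$.

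The log is an efficient function of the public key and the ciphertext. By the security of the scheme, an efficient supervisor also lets $\pi_0$ finish with probability at most $\eta+\negl$.\qed

\end{document}
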